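# THE LIMITS OF NONSTATIONARY ITERATION IN INFINITE DIMENSIONS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Wasilkowski [79] gave a globally convergent nonstationary iteration for analytic systems with simple zeros, and stated without proof that it extends to infinite dimensional complex Banach spaces. We determine how far such an extension can go for deterministic iterations without memory.

In every infinite dimensional space, no iteration using Fréchet derivatives and continuous linear functionals is globally convergent for the class of all analytic operators with simple zeros. For operators of bounded type, full Fréchet derivatives do suffice, and the supremum of the constants of global convergence is 1/2.

Suppose next that the space $X$ is separable and only values and directional derivatives are available. Then a globally convergent iteration for entire operators with simple zeros, or merely for quadratic ones, exists iff the invertible linear operators on $X$ form an $F_\sigma$ set in the strong operator topology. This fails in $\ell_p$ and $c_0$, and holds in every separable space not isomorphic to a proper subspace. In separable Hilbert space the failure for quadratic operators persists when all continuous linear functionals are also allowed.

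## 1. INTRODUCTION

We study the equation $F(x)=0$, where $F$ is an analytic operator on a complex Banach space and has only simple zeros. An iteration is globally convergent if it finds a zero whenever the distance from its starting point to some zero $\alpha$ is less than a fixed fraction of the distance from $\alpha$ to the boundary of the domain. The supremum of these fractions is its constant of global convergence.

Wasilkowski [80] showed that stationary iterations using linear information never have this property for the class of all such operators. Wasilkowski [79] showed that nonstationary ones can, and placed the best constant in finite dimension between 1/3 and 1/2. Remark 3.1 of that paper states that the bound 1/3 persists in infinite dimension, where one derivative amounts to infinitely many linear functionals. This leads to the following problem:

> In which infinite dimensional spaces, and with what information, is global convergence possible?

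If "analytic" has its usual meaning of Fréchet differentiable, the remark is false in <u>every</u> infinite dimensional space. No other iteration using derivatives and continuous functionals can repair it: the best constant is zero. The Cauchy estimates used by Wasilkowski presuppose that $F$ is bounded on balls, which is not automatic in infinite dimension. Under that assumption we obtain every constant below 1/2.

This positive result treats a whole Fréchet derivative as one piece of data. If only values and directional derivatives can be computed, a second obstruction appears, already for quadratic polynomials defined on the whole space. We characterize the separable spaces in which it occurs. They include Hilbert space, $L_p[0,1]$ for $1\le p<\infty$, and $C[0,1]$, but not the hereditarily indecomposable space of Gowers and Maurey [93].

The closest lower bounds known to us concern linear equations. Ben-Artzi et al. [15] proved that invertible systems in $\ell_2$ cannot be solved in one limit from matrix entries. Dereziński, Epperly and Meyer [26] and Halikias, Hochstenbach and Townsend [26] proved finite dimensional lower bounds for matrix-vector algorithms without the transpose. These results do not preclude convergence from values of $F$. Indeed, every invertible linear equation in a separable space is solved by minimizing the residual over the first $n$ points of a dense sequence. We show that for degree two convergence itself can be impossible.

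The paper is organized as follows. Section 2 defines information and iterations. Section 3 treats full derivatives. Section 4 treats directional derivatives, and proves that in Hilbert space continuous linear functionals do not help. The Appendix contains the convergence proofs and the remaining technical arguments. The iterations constructed there use unrestricted computation and are of theoretical interest only.

## 2. INFORMATION AND ITERATIONS

Let $X\neq\{0\}$ be a complex Banach space. We write $J(a,r)$ for the open ball of center $a$ and radius $r$, $\mathcal L(X)$ for the bounded linear operators, and $GL(X)$ for the invertible ones.

An operator $F:D_F\to X$ on a domain $D_F\subset X$ is <u>analytic</u> iff it is Fréchet differentiable. Let $S(F)$ be its set of zeros. A zero $\alpha$ is <u>simple</u> iff $F'(\alpha)\in GL(X)$. Let $R_F(\alpha)$ be the distance from $\alpha$ to $\partial D_F$, which is infinite if $D_F=X$. We consider four classes.

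- $\mathfrak F_1$ consists of the analytic operators which have a zero and whose zeros are all simple.
- $\mathfrak F_{\rm bd}$ consists of those $F\in\mathfrak F_1$ which are of <u>bounded type</u>, meaning here that $F$ is bounded on $J(\alpha,r)$ whenever $\alpha\in S(F)$ and $r<R_F(\alpha)$.
- $\mathfrak F_2$ consists of the entire operators in $\mathfrak F_1$.
- $\mathfrak Q$ consists of the polynomials of degree at most two in $\mathfrak F_2$.

Note that $\mathfrak Q\subset\mathfrak F_{\rm bd}\cap\mathfrak F_2$. We distinguish three kinds of <u>evaluation</u> at a point $z$. Each is linear in $F$ and is undefined if $z\notin D_F$.

- A <u>full</u> evaluation returns the multilinear operator $F^{(k)}(z)$, where $k\ge0$.
- A <u>directional</u> evaluation returns the vector $F^{(k)}(z)(v_1,\dots,v_k)$. For $k=0$ this is $F(z)$.
- A <u>scalar</u> evaluation returns $L(F)$, where $L$ is a continuous linear functional on the germs at $z$. Continuity means that for each $r>0$ there is $C_r$ such that $|L(F)|\le C_r\sup_{J(z,r)}\|F\|$ for all $F$ analytic and bounded on $J(z,r)$.

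An <u>iteration</u> $\bar\varphi$ starts from one point $x_0$. At step $i$ it chooses an evaluation as a function of $x_0$ and the earlier results. It then forms

$$x_i=\varphi_i(x_0;\mathfrak N_i(F,x_0)),$$

where $\mathfrak N_i(F,x_0)$ is the list of the first $i$ results. All these rules are arbitrary deterministic maps, and we extend them arbitrarily to data on which they are undefined. Finitely many evaluations per step are covered by splitting steps and repeating approximations.

**Definition 2.1**

Let $b>0$. We say that $\bar\varphi$ <u>converges with constant $b$</u> for a class $\mathfrak F$ iff, for all $F\in\mathfrak F$, $\alpha\in S(F)$ and $x_0\in J(\alpha,bR_F(\alpha))$, the sequence $\{x_i\}$ is defined and tends to a point of $S(F)$. Let $c(\bar\varphi,\mathfrak F)$ be the supremum of these $b$, or zero if there are none. As in Wasilkowski [79], $\bar\varphi$ is <u>globally convergent</u> for $\mathfrak F$ iff $c(\bar\varphi,\mathfrak F)>0$. ∎

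For a class of entire operators this means convergence to a zero from every starting point.

We shall often use the following observation. If the first $i$ evaluations made for $F$ give the same results for $G$, then the iteration makes these same evaluations for $G$ and produces the same $x_1,\dots,x_i$. In particular, if the sequence is defined for a restriction of $F$, it equals the sequence for $F$.

**Remark 2.1**

Wasilkowski [79] does not require functionals to be continuous. A Hamel basis argument, which we believe to be folklore, shows that our lower bounds need this requirement.

For separable $X$, the germs at $x_0$ have a Hamel basis $\{g_s\}$ indexed by a subset of $[1,2]$. Put $L_n(g_s)=s^n$. By Vandermonde's determinant, for large $n$ the germ of $F$ is the unique shortest combination of the $g_s$ consistent with $L_1(F),\dots,L_n(F)$. An iteration can thus eventually recover the whole Taylor series, and return a zero of it at nearly minimal distance from $x_0$. ∎

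## 3. ITERATIONS USING FULL DERIVATIVES

In this section we find the best constants for $\mathfrak F_1$ and $\mathfrak F_{\rm bd}$ in infinite dimension.

**Theorem 3.1**

Let $\dim X=\infty$. For every iteration using full, directional and scalar evaluations,

$$c(\bar\varphi,\mathfrak F_1)=0.\qquad∎$$

The proof repeatedly creates and removes zeros at a bounded distance from $x_0$, without changing the information already obtained. Accumulating such invisible perturbations is standard in the asymptotic setting; see Traub, Wasilkowski and Woźniakowski [88, Chapter 10]. Our operators are modeled on the unbounded entire functions of Dineen [72]. We need two lemmas.

**Lemma 3.1**

If $\dim X=\infty$, there are $e_k\in X$ and $f_k\in X^*$, $k\ge0$, such that

$$f_j(e_k)=\delta_{jk},\qquad \|e_k\|\le3,\qquad \|f_k\|\le2,\qquad f_k(x)\to0\ \text{ for every }x\in X.$$

**Proof**

This is a standard consequence of the theorem of Josefson [75] and Nissenzweig [75]: there are $\psi_n\in X^*$ with $\|\psi_n\|=1$ and $\psi_n(x)\to0$ for every $x$.

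Suppose $e_j,f_j$ have been chosen for $j<k$. Put $Y=\bigcap_{j<k}\ker f_j$ and $\Pi x=x-\sum_{j<k}f_j(x)e_j$. Then $\|\psi_n\Pi-\psi_n\|\to0$.

We claim that $\|\psi_n|_Y\|>1/3$ for large $n$. Otherwise the Hahn–Banach theorem gives, for infinitely many $n$, functionals $\chi_n\in\operatorname{span}\{f_j:j<k\}$ with $\|\psi_n-\chi_n\|\le1/3$. A subsequence converges in norm to some $\chi$ with $\|\chi\|\ge2/3$. Pointwise convergence of $\psi_n$ to zero gives $\|\chi\|\le1/3$, a contradiction.

Hence we can choose $n\ge k$ with $\|\psi_n\Pi-\psi_n\|\le2^{-k}$, and $e_k\in Y$ with $\|e_k\|\le3$ and $\psi_n(e_k)=1$. Set $f_k=\psi_n\Pi$. ∎

For a polynomial $p\in\mathbb C[s]$ write $\|p\|=\max_{|s|\le1/2}|p(s)|$.

**Lemma 3.2**

Let $\Lambda:\mathbb C[s]\to\mathbb C^n$ be linear and continuous in this norm. Let $k\ge1$, $a\in\mathbb C$ and $\varepsilon>0$. There is a polynomial $p$ such that $p(0)=0$, $\Lambda p=0$, $\|p\|<\varepsilon$, and $p(s)=a$ whenever $s^k=1$.

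**Proof**

Include $p\mapsto p(0)$ among the components of $\Lambda$. The subspace $V=(1-s^k)\mathbb C[s]$ is dense, since $(1-s^{kl})q\to q$ as $l\to\infty$. Hence $\Lambda V=\Lambda\mathbb C[s]$. On this finite dimensional range, $\Lambda$ has a linear right inverse $\Theta$ with values in $V$. Take $p=as^{kl}-\Theta\Lambda(as^{kl})$ with $l$ large. ∎

**Proof of Theorem 3.1**

Suppose that $\bar\varphi$ converges with constant $b\in(0,1]$. Fix $x_0=0$ and $T=8+8/b$. Consider sequences $h=(h_k)_{k\ge1}$ of polynomials with $h_k(0)=0$ and $\|h_k\|\le2^{-k}$. Define

$$(3.1)\qquad F_h(x)=x-Te_0-\sum_{k\ge1}f_k(x)^{k+1}e_k+\sum_{k\ge1}h_k(f_k(x))\,e_0 .$$

*Step 1. Every $F_h$ belongs to $\mathfrak F_2$.*

For each $x$ we have $|f_k|\le1/2$ on $J(x,1/8)$ for all but finitely many $k$. Both series converge uniformly there, so $F_h$ is entire. Also $F_h(Te_0)=0$.

Let $x$ be any zero and put $s_k=f_k(x)$. Applying the functionals to (3.1) gives

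$$(3.2)\qquad s_k=s_k^{k+1}\quad(k\ge1),\qquad f_0(x)=T-\sum_{k\ge1}h_k(s_k).$$

Thus $s_k=0$ or $s_k^k=1$. The latter holds only finitely often, because $s_k\to0$. Therefore

$$F_h'(x)v=v-\sum_{k\ge1}(k+1)s_k^kf_k(v)e_k+\sum_{k\ge1}h_k'(s_k)f_k(v)\,e_0$$

is a finite rank perturbation of the identity. If $F_h'(x)v=0$, then $(1-(k+1)s_k^k)f_k(v)=0$ for every $k\ge1$. So all these $f_k(v)$ vanish, and then $v=0$. Hence the zero is simple.

*Step 2. For every $F_h$, all evaluations are made at $0$.*

We adapt the proof of Theorem 3.2 in Wasilkowski [79]. First consider an evaluation at $0$ applied to the operator $x\mapsto p(f_k(x))e_0$. It can be made to vanish by one linear condition on $p$, continuous in $\|p\|$. For a derivative of order $j$ the condition is $p^{(j)}(0)=0$. For a scalar evaluation, continuity holds because $|f_k|\le1/2$ on $J(0,1/4)$.

Suppose the $i$-th evaluation is the first one made at a point $z\ne0$. Choose $p\not\equiv0$ with $p(0)=0$ such that the preceding evaluations vanish on $p(f_0(\cdot))e_0$. Put

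$$G=F_h+\mu\,p(f_0(\cdot))e_0,\qquad r=\min\{\|z\|,1/4\}.$$

As in Step 1, a zero of $G$ in $J(0,r)$ has $s_k=0$ for all $k\geq 1$. These zeros are therefore the points $te_0\in J(0,r)$ with

$$(3.3)\qquad t-T+\mu p(t)=0,$$

and a simple root gives a simple zero.

A multiple root satisfies $(t-T)p'(t)=p(t)$ and $\mu p'(t)=-1$. The first equation has finitely many solutions, because $p$ is not a constant multiple of $t-T$. So all roots of (3.3) are simple except for finitely many $\mu$. By Hurwitz's theorem, some root tends to zero as $\mu\to\infty$.

Choose $\mu$ so that all roots are simple and one root $t_0$ satisfies $\|t_0e_0\|<br/2$. The restriction of $G$ to $J(t_0e_0,r/2)\subset J(0,r)$ belongs to $\mathfrak F_1$, and the iteration must be defined for it from $x_0=0$. But its $i$-th evaluation is made at $z$, outside the domain. This is a contradiction.

*Step 3. The values of the $h_k$ at roots of unity control the limit.*

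(A) Suppose each $h_k$ vanishes at all $k$-th roots of unity. By (3.2), every zero has $f_0(x)=T$. Hence $|f_0(x_i)|>T-1$ for large $i$.

(B) Suppose $h_k(1)=T$ for some $k$. Then $F_h(e_k)=0$. Restrict $F_h$ to $J(e_k,4/b)$. Since $\|e_k\|<4$, the iteration converges to a point of this ball, whose norm is less than $3+4/b$. Hence $|f_0(x_i)|<6+8/b=T-2$ for large $i$.

*Step 4. We alternate between (A) and (B).*

Start with $h=0$ and $n_0=0$. At the beginning of stage $k$, the sequence $(h_1,\dots,h_{k-1},0,0,\dots)$ is in case (A).

By Step 2 and Lemma 3.2, there is a polynomial $p$ with $p(0)=0$ and $\|p\|<2^{-k-1}$, equal to $T$ at the $k$-th roots of unity, such that setting $h_k=p$ leaves the first $n_{k-1}$ results unchanged. The new operator is in case (B). Choose $m_k>n_{k-1}$ with $|f_0(x_{m_k})|<T-2$.

In the same way choose $q$ with $q(0)=0$ and $\|q\|<2^{-k-1}$, equal to $-T$ at the $k$-th roots of unity, such that replacing $p$ by $h_k=p+q$ leaves the first $m_k$ results unchanged. We are again in case (A). Choose $n_k>m_k$ with $|f_0(x_{n_k})|>T-1$. This ends stage $k$.

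Let $h$ be the sequence obtained after all stages. The operators at the ends of the stages tend to $F_h$ uniformly on $J(0,1/4)$. Every evaluation at $0$ is continuous under such convergence. So $F_h$ gives the same first $n_k$ results as the operator at the end of stage $k$. Its iterates satisfy

$$|f_0(x_{m_k})|<T-2,\qquad |f_0(x_{n_k})|>T-1\qquad\text{for all }k.$$

They diverge, although $F_h\in\mathfrak F_2$. This contradiction proves the theorem. ∎

The operators (3.1) are not of bounded type. The next theorem shows that unboundedness is essential.

**Theorem 3.2**

For every $X$ and every $b\in(0,1/2)$, some iteration using only $F(x_0),F'(x_0),F''(x_0),\dots$ converges with constant $b$ for $\mathfrak F_{\rm bd}$. Moreover,

$$\sup_{\bar\varphi}c(\bar\varphi,\mathfrak F_{\rm bd})=1/2,$$

where the supremum is over all iterations of Section 2. ∎

**Proof**

The iteration is constructed in the Appendix. The upper bound is the argument of Theorem 3.1 in Wasilkowski [79], which works in any dimension. Write $X=\mathbb Ce\oplus Z$ with $\|e\|=1$, and put $F(te+z)=(t^2-1)e+z$. The restrictions of $F$ to $J(e,2)$ and $J(-e,2)$ have the single zeros $e$ and $-e$, respectively. A constant above 1/2 would force the sequence starting from $0$ to tend to both. ∎

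## 4. ITERATIONS USING DIRECTIONAL DERIVATIVES

In this section $X$ is separable and infinite dimensional, and full evaluations are not allowed. The proof of Theorem 3.1 used unbounded operators and restrictions of their domains. The lower bounds below use only quadratic polynomials on all of $X$.

For a separable Banach space $Z$, give $\mathcal L(Z)$ the strong operator topology, that is, the topology of pointwise convergence. An $F_\sigma$ set is a countable union of closed sets. For $m\ge1$ put

$$\mathcal E_m(Z)=\{A\in\mathcal L(Z):\ \|z\|/m\le\|Az\|\le m\|z\|\ \text{ for all }z\}.$$

This set is closed, separable and metrizable. We call a nonempty family $\mathcal K$, contained in some $\mathcal E_m(Z)$, <u>ambiguous</u> iff its surjective members and its nonsurjective members are both dense in $\mathcal K$.

**Theorem 4.1**

For a separable infinite dimensional $X$, the following are equivalent.

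(a) Some iteration using only the values of $F$ at a fixed sequence of points is globally convergent for $\mathfrak F_2$.

(b) Some iteration using directional evaluations is globally convergent for $\mathfrak Q$.

(c) There is no ambiguous family of operators on any closed hyperplane of $X$.

(d) $GL(X)$ is an $F_\sigma$ subset of $\mathcal L(X)$ in the strong operator topology. ∎

The main implication is (b)⇒(c). Its proof rests on the following lemma.

**Lemma 4.1**

Let $\dim Z=\infty$, let $\mathcal K\subset\mathcal E_m(Z)$ be ambiguous, and put

$$\mathcal U=\{U+\Delta:\ U\in\mathcal K,\ \|\Delta\|<1/(2m)\}\subset\mathcal E_{2m}(Z).$$

Let $A\in\mathcal U$ and $w\notin AZ$. For every finite dimensional $E\subset Z$, every $q\in Z$ and every $\varepsilon>0$, there is $A'\in\mathcal U$ such that

$$(4.1)\qquad A'=A\text{ on }E,\qquad \operatorname{dist}(q,A'Z)<\varepsilon,\qquad w\notin A'Z .$$

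**Proof**

The operators $U+s\Delta$, $0\le s\le1$, are uniformly bounded below. By the method of continuity, $U+\Delta$ is surjective iff $U$ is.

Let $\Pi$ be a bounded projection onto a finite dimensional subspace. If $U'\in\mathcal K$ is strongly close to $U$, then $U'+\Delta+(U-U')\Pi$ lies in $\mathcal U$ and agrees with $U+\Delta$ on that subspace. Since $\mathcal K$ is ambiguous, every member of $\mathcal U$ agrees on any given finite dimensional subspace with a surjective member, and also with a nonsurjective one.

Take a surjective $B\in\mathcal U$ equal to $A$ on $E$. Then $B^{-1}w\notin E$. Choose $u\notin E+\mathbb CB^{-1}w$ with $\|Bu-q\|<\varepsilon$, and put $E'=E+\mathbb Cu$. Then $w\notin BE'$. Take a nonsurjective $C\in\mathcal U$ equal to $B$ on $E'$. If $w\notin CZ$, set $A'=C$.

Otherwise $w=Cv$ with $v\notin E'$. Choose $\psi\in Z^*$ vanishing on $E'$ with $\psi(v)=1$. Choose $y\notin CZ$ so small that $A'=C+\psi(\cdot)y$ lies in $\mathcal U$. If $A'z=w$, then $\psi(z)y=C(v-z)$. This forces both $\psi(z)=0$ and $z=v$, which is impossible. ∎

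**Proof of Theorem 4.1**

Clearly (a) implies (b). The implications (c)⇒(d)⇒(a) are proved in the Appendix.

Suppose (c) fails for a hyperplane $Z$, and write the points of $X=\mathbb C\oplus Z$ as $(t,z)$. We construct a resisting oracle in the sense of Nemirovsky and Yudin [83]. Consider

$$(4.2)\qquad F(t,z)=\Bigl(t^2-1,\ \ \tfrac{1+t}2A_+z+\tfrac{1-t}2A_-z-w\Bigr).$$

Its zeros are the points $(\pm1,z)$ with $A_\pm z=w$. The derivative there is block triangular with diagonal entries $\pm2$ and $A_\pm$. So the zero is simple if $A_\pm$ is invertible. A directional evaluation of $F$ depends on $A_\pm$ only through their values on the $Z$-components of the evaluation point and of the directions.

Fix an iteration, $x_0=0$, and a dense sequence $\{q_j\}$ in $Z$. Initially let $A_+=A_-$ be a nonsurjective member of $\mathcal K$, let $w$ lie outside its range, and let $E=\{0\}$. At step $i$ do the following.

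1. Answer the $i$-th evaluation using the current $A_\pm$. Enlarge the subspace $E$ by $q_i$ and by the $Z$-components on which this answer depends.
2. Let $x_i=(t_i,z_i)$ be the resulting approximation. Select $A_-$ if $\operatorname{Re}t_i\ge0$, and $A_+$ otherwise.
3. Suppose this sign has been selected for the $j$-th time. Replace the selected operator by an $A'$ satisfying (4.1) with $q=q_j$ and $\varepsilon=1/j$. Enlarge $E$ by a vector $u$ with $\|A'u-q_j\|<1/j$.

The operators stay in $\mathcal E_{2m}(Z)$ and never change on a vector already in $E$. Hence they converge strongly to operators $A_\pm^\infty\in\mathcal E_{2m}(Z)$. Let $F$ be given by (4.2) with these limits. All the answers are correct for $F$, so $\{x_i\}$ is its sequence of approximations.

If a sign is selected infinitely often, its limit operator has dense range and is bounded below, so it is invertible. If a sign is selected finitely often, the range of its limit operator misses $w$, and $F$ has no zero with that sign. At least one sign is selected infinitely often. Therefore $F\in\mathfrak Q$.

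If $x_i$ tended to a zero $(1,z)$, the sign $+$ would be selected only finitely often, and no such zero would exist. The same holds for $(-1,z)$. Thus (b) fails. ∎

**Corollary 4.1**

Let $X$ be separable and infinite dimensional.

(i) Conditions (a)–(d) fail if $X$ has a complemented subspace isomorphic to $c_0$ or $\ell_p$, $1\le p<\infty$. In particular they fail for Hilbert space, $L_p[0,1]$ and $C[0,1]$.

(ii) They hold if $X$ is not isomorphic to any proper subspace. The hereditarily indecomposable space of Gowers and Maurey [93] is an example.

(iii) They also hold for the complex shift space of Gowers and Maurey [97, §4.2], which is isomorphic to its hyperplanes. So the condition in (ii) is not necessary. ∎

**Proof**

In case (i), a hyperplane of $X$ is isomorphic to $\ell_p\oplus Y$ or $c_0\oplus Y$. For an injection $\pi:\mathbb N\to\mathbb N$, let $V_\pi$ be the isometry taking the $n$-th unit vector to the $\pi(n)$-th. Every finite part of $\pi$ extends both to a bijection and to a nonsurjective injection. Hence the family $\{V_\pi\oplus I\}$ is ambiguous.

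In case (ii), $GL(X)=\bigcup_m\mathcal E_m(X)$. For (iii) see the Appendix. ∎

The formal model of Wasilkowski [79] allows general linear functionals. In infinite dimension, even continuous ones can detect things that no finite set of directional derivatives reveals. An example is a Banach limit of the diagonal entries of $F'(z)$. In Hilbert space they still do not suffice.

**Theorem 4.2**

Let $X$ be a separable infinite dimensional Hilbert space. No iteration using directional and scalar evaluations is globally convergent for $\mathfrak Q$. In particular, every such iteration has $c(\bar\varphi,\mathfrak F_{\rm bd})=0$. ∎

**Proof**

See the Appendix. ∎

**Remark 4.1**

The missing information is the adjoint. If $X^*$ is separable, and the functionals $F'(z)^*\psi$ for $\psi\in X^*$ can be evaluated along with the values of $F$, then a globally convergent iteration for $\mathfrak F_2$ exists. We verify this after the proof of (d)⇒(a). ∎

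## APPENDIX

**Proof of Theorem 3.2 (the iteration)**

Translate so that $x_0=0$. If $F(0)=0$, the iteration stays at $0$. Assume $F(0)\neq0$ and put $\lambda=(1/b-1)^{1/2}>1$. Let

$$P_k(x)=F^{(k)}(0)x^k/k!,\qquad W_n=\sum_{k\le n}P_k .$$

The norm of a homogeneous polynomial is its supremum on the unit ball. For an integer $l$, let $\mathcal C(l,n)$ be the set of all sums $W_n+\sum_{k>n}Q_k$, where $Q_k$ is a $k$-homogeneous polynomial with $\|Q_k\|\le\lambda^{-(l+1)k}$. These sums are analytic in $J(0,\lambda^{l+1})$.

Consider triples $(l,K,A)$, where $K\subset J(0,\lambda^l)$ is a closed ball and $A\in GL(X)$. Call a triple <u>accepted at step $n$</u> iff $|l|\le n$ and, for every $G\in\mathcal C(l,n)$, the map $x\mapsto x-A^{-1}G(x)$ sends $K$ into itself with Lipschitz constant at most 1/2. This depends only on $W_n$.

At step $n$ select an accepted triple with least $l$, keeping the previous triple if it qualifies. Let $x_n$ be the unique zero of $W_n$ in $K$. If no triple is accepted, let $x_n=0$.

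Suppose $\alpha\in S(F)$ and $\|\alpha\|<bR_F(\alpha)$. Since $1+\lambda^2=1/b$, we can choose $\rho$ with

$$\lambda^2\|\alpha\|<\rho<R_F(\alpha)-\|\alpha\|.$$

Then $F$ is bounded on $J(0,\rho)$, so $\|P_k\|=O(\rho^{-k})$. Define $l_0$ by $\lambda^{l_0-1}\le\|\alpha\|<\lambda^{l_0}$. Since $\lambda^{l_0+1}<\rho$, there is $n_0$ such that $\|P_k\|\le\lambda^{-(l_0+1)k}$ for $k>n_0$. Consequently

$$F\in\mathcal C(l,n+1)\subset\mathcal C(l,n)\qquad\text{for all }l\le l_0,\ n\ge n_0 .$$

Thus a triple with $l\le l_0$ which is accepted at a step $n\ge n_0$ remains accepted, and its ball contains a zero of $F$.

On $J(0,\lambda^{l_0+1/2})$, the members of $\mathcal C(l_0,n)$ differ from $F$ by at most $2\sum_{k>n}\lambda^{-k/2}$. By Cauchy's estimate, their derivatives tend to $F'$ uniformly on $J(0,\lambda^{l_0})$. Take $A=F'(\alpha)$ and a small closed ball $K$ about $\alpha$ on which $\|I-A^{-1}F'\|\le1/4$. Then $(l_0,K,A)$ is accepted for all large $n$.

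The selected $l$ is therefore eventually at most $l_0$ and nonincreasing. It is bounded below, because $F$ has no zeros near $0$. So the selected triple is eventually constant. On its ball $W_n\to F$ uniformly, so the fixed points $x_n$ of the contractions converge to the zero of $F$ in that ball. ∎

**Proof of Theorem 4.1, (c)⇒(d)**

Let $Z$ be a closed hyperplane. We first show that $\mathcal G=GL(Z)\cap\mathcal E_m(Z)$ is $F_\sigma$. This is the first step of the classical proof of Hurewicz's theorem; see Kechris [95, §21].

Work inside $\mathcal E_m(Z)$. Let $\mathcal W$ be the union of all open sets $O$ for which $\mathcal G\cap O$ is $F_\sigma$. Countably many of them cover $\mathcal W$, so $\mathcal G\cap\mathcal W$ is $F_\sigma$.

Suppose $\mathcal G\not\subset\mathcal W$, and let $\mathcal K$ be the closure of $\mathcal G\setminus\mathcal W$. It is disjoint from $\mathcal W$, and its surjective members are dense in it. If an open set $O$ meets $\mathcal K$ only in surjective operators, then

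$$\mathcal G\cap O=(\mathcal G\cap\mathcal W\cap O)\cup(\mathcal K\cap O)$$

is $F_\sigma$. So $O\subset\mathcal W$ and $O\cap\mathcal K=\emptyset$. Hence $\mathcal K$ is ambiguous, contrary to (c). Thus $\mathcal G$ is $F_\sigma$ for every $m$, and so is $GL(Z)$.

Now fix $e\ne0$ in $X$. Take $f\in X^*$ with $f(e)=1$, and let $Z=\ker f$. On the closed set $\{A\in\mathcal L(X):|f(Ae)|\ge1/n\}$ define the Schur complement $\hat A\in\mathcal L(Z)$ by

$$\hat Az=Az-\frac{f(Az)}{f(Ae)}\,Ae .$$

The map $A\mapsto\hat A$ is strongly continuous, and $A$ is invertible iff $\hat A$ is. Therefore $\{A\in GL(X):f(Ae)\ne0\}$ is $F_\sigma$. Countably many functionals with $f(e)=1$ separate the points of $X$, and the corresponding sets cover $GL(X)$. ∎

**Proof of Theorem 4.1, (d)⇒(a)**

We use identification by enumeration, an idea of Gold [67]. Write $GL(X)=\bigcup_j\mathcal D_j$ with each $\mathcal D_j$ strongly closed. Let $\{q_i\}$ be dense in $X$.

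Enumerate the quadruples $\tau=(y,r,m,j)$, where $y\in\{q_i\}$, $r>0$ is rational, and $m,j\in\mathbb N$. Say that an entire operator $G$ <u>satisfies</u> $\tau$ iff

$$(A.1)\qquad G'(y)\in\mathcal D_j\cap\mathcal E_m(X),\qquad \|G(y)\|\le\frac r{4m},\qquad \|G'(x)-G'(y)\|\le\frac1{2m}\ \text{ on }J(y,r).$$

In that case $x\mapsto x-G'(y)^{-1}G(x)$ is a contraction of the closed ball of radius $r/2$ about $y$ into itself. So $G$ has a zero $\beta$ there, and

$$(A.2)\qquad \|x-\beta\|\le2m\|G(x)\|\qquad\text{on }J(y,r).$$

Every $F\in\mathfrak F_2$ satisfies some $\tau$. Indeed, near a simple zero $\alpha$, the derivative is invertible and lies in one $\mathcal E_m(X)$. Choose $r$ small, then $y$ sufficiently close to $\alpha$, and finally $j$.

Call $\tau$ <u>consistent at step $n$</u> iff it is satisfied by some entire $G_n$ with $G_n(q_i)=F(q_i)$ for $i\le n$. Once inconsistent, a quadruple stays inconsistent.

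Suppose $\tau$ is consistent at every step. The $G_n$ are uniformly bounded and $(m+1)$-Lipschitz on $J(y,r)$, so they tend to $F$ at every point of this ball. Cauchy's formula on complex lines gives $G_n'(x)\to F'(x)$ strongly for each $x\in J(y,r)$. All conditions in (A.1) pass to the limit, so $F$ satisfies $\tau$.

At step $n$ take the first consistent quadruple. Let $x_n$ minimize $\|F\|$ over $\{q_1,\dots,q_n\}\cap J(y,r)$, with $x_n=x_0$ if this set is empty. For large $n$, the chosen quadruple is the first one that $F$ satisfies. By density $\|F(x_n)\|\to0$, and (A.2) shows that $x_n$ tends to a zero. ∎

To obtain Remark 4.1, replace the condition $G'(y)\in\mathcal D_j$ by

$$\|G'(y)^*\psi\|\ge\|\psi\|/m\qquad\text{for all }\psi\in X^*.$$

For operators in $\mathcal E_m(X)$ this is equivalent to invertibility. At step $n$ require also that $G_n'(q_i)^*\psi_l=F'(q_i)^*\psi_l$ for $i,l\le n$, where $\{\psi_l\}$ is dense in $X^*$. The new condition then passes from the $G_n$ to $F$, and the rest of the proof is unchanged.

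**Proof of Corollary 4.1(iii)**

We use the following facts from Gowers and Maurey [97, §§2–3, Lemma 11 and Corollary 12]. Their space has a basis on which the right shift is an isometry. It carries norms $\|x\|_{(n)}\ge\|x\|$ which are nondecreasing in $n$. For $A\in\mathcal L(X)$ let $\nu(A)$ be the supremum of $\limsup_n\|Au_n\|$ over all sequences of finitely supported vectors with successive supports and $\|u_n\|_{(n)}\le1$. This is a seminorm with two properties.

- If $\nu(A)=0$, then $A$ is strictly singular.
- For every $A$ there is a Toeplitz operator $\phi(A)$ with absolutely summable coefficients such that $\nu(A-\phi(A))=0$. Both $\|\phi(A)\|$ and $\nu(\phi(A))$ equal the $\ell_1$ norm of the coefficients.

In particular, $\mathcal L(X)$ is $\nu$-separable. Let $\{A_n\}$ be a $\nu$-dense sequence in which each term occurs infinitely often. By taking late terms of almost extremal sequences, choose successive $u_n$ with $\|u_n\|_{(n)}\le1$ and $\|A_nu_n\|\ge\nu(A_n)-1/n$. The seminorm $\limsup_n\|Au_n\|$ is at most $\nu(A)$ and equals it on a $\nu$-dense set, hence everywhere. Therefore

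$$\{A:\nu(A-B)<r\}=\bigcup_N\bigcap_{n\ge N}\{A:\|(A-B)u_n\|\le r-1/N\}$$

is strongly $F_\sigma$. By separability, so is every $\nu$-open set.

Let $\mathcal O$ be the union, over $B\in GL(X)$, of the balls $\{A:\nu(A-B)<1/\|B^{-1}\|\}$. An operator in such a ball is a strictly singular perturbation of the invertible operator $B+\phi(A-B)$. It is therefore Fredholm of index zero. Hence $GL(X)=\mathcal O\cap\bigcup_m\mathcal E_m(X)$, which is $F_\sigma$. ∎

We turn to Theorem 4.2. From now on $Z$ is a separable infinite dimensional Hilbert space, and $\mathbb C^n$ has the maximum norm.

**Lemma A.1**

Let $\Lambda:\mathcal L(Z)\to\mathbb C^n$ be linear and norm continuous.

(i) Let $Y_1,Y_2,\dots$ be mutually orthogonal closed subspaces. If the operators $M_l$ are uniformly bounded and $M_l=0$ on $Y_l^\perp$, then $\Lambda M_l\to0$.

(ii) For every $\varepsilon>0$, each closed infinite dimensional subspace contains a closed infinite dimensional $H$ such that $\|\Lambda M\|\le\varepsilon\|M\|$ whenever $M=0$ on $H^\perp$.

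**Proof**

Suppose $\|M_l\|\le C$. For a finite set $I$ and $|\theta_l|=1$, the Cauchy–Schwarz inequality gives $\|\sum_{l\in I}\theta_lM_l\|\le C|I|^{1/2}$. Hence each component $\ell$ of $\Lambda$ satisfies $\sum_{l\in I}|\ell(M_l)|\le C\|\ell\|\,|I|^{1/2}$. This proves (i).

For (ii), split the given subspace into infinitely many orthogonal infinite dimensional parts. If none had the required property, (i) would fail. ∎

Fix $w\in Z$. For $0\le\eta\le1/2$, let $\mathcal I_\eta$ be the set of operators $A$ such that

$$(1-\eta)\|z\|\le\|Az\|\le(1+\eta)\|z\|\qquad\text{for all }z,$$

the range $AZ$ has codimension one, and $w\notin AZ$.

**Lemma A.2**

Let $A\in\mathcal I_\eta$ and $\eta<\eta'\le1/2$. Let $E$ be finite dimensional, let $H\perp E$ be closed and infinite dimensional, and let $\Lambda$ be as in Lemma A.1. For every $q\in Z$ and $\varepsilon>0$ there is $A'=A+M+\Delta\in\mathcal I_{\eta'}$ satisfying (4.1) and

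$$\Lambda A'=\Lambda A,\qquad M=0\text{ on }H^\perp,\qquad \|\Delta\|\le\eta'-\eta .$$

**Proof**

Let $y$ be a unit vector orthogonal to $AZ$, so that $\langle w,y\rangle\ne0$. Let $\{u_l\}$ be an orthonormal sequence in $H$. Let $v_l$ be a unit vector in $AZ$ orthogonal to $A(u_l^\perp)$. Since

$$\langle Az,v_l\rangle=\langle z,u_l\rangle\langle Au_l,v_l\rangle\to0\qquad\text{for every }z,$$

the $v_l$ tend weakly to zero.

Put $a=\langle q,y\rangle$ and $d=(|a|^2+\varepsilon^2)^{1/2}$. Define $A_l$ by

$$A_l=A\ \text{ on }u_l^\perp,\qquad A_lu_l=(ay+\varepsilon v_l)/d .$$

The last vector has norm one and is orthogonal to $A(u_l^\perp)$. So $A_l$ satisfies the same two norm bounds as $A$. Its range is the orthogonal complement of the unit vector $(\varepsilon y-\bar av_l)/d$. Therefore

$$(A.3)\qquad \operatorname{dist}(q,A_lZ)\to\frac{\varepsilon|a|}d<\varepsilon,\qquad \operatorname{dist}(w,A_lZ)\to\frac{\varepsilon|\langle w,y\rangle|}d>0 .$$

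The operator $M_l=A_l-A$ vanishes on $u_l^\perp\supset H^\perp\supset E$. By Lemma A.1(i), $\Lambda M_l\to0$. Restrict $\Lambda$ to the operators vanishing on $E$, and let $\Theta$ be a linear right inverse on the range of this restriction. Put $\Delta_l=-\Theta\Lambda M_l$. Then $\|\Delta_l\|\to0$. The operator $A_l+\Delta_l$ agrees with $A$ on $E$ and has the same image under $\Lambda$.

For large $l$, all operators $A_l+s\Delta_l$, $0\le s\le1$, satisfy the norm bounds with $\eta'$. By stability of the index, their ranges have codimension one. The nearest points to $q$ and $w$ in these ranges have preimages of norm at most $2\|q\|$ and $2\|w\|$. So adding $\Delta_l$ changes the distances in (A.3) by $O(\|\Delta_l\|)$. Take $A'=A_l+\Delta_l$ with $l$ large. ∎

**Proof of Theorem 4.2**

Write $X=\mathbb C\oplus Z$ and use the operators (4.2). A scalar evaluation of such an operator equals a constant plus $\ell_+(A_+)+\ell_-(A_-)$, where $\ell_\pm$ are norm continuous linear functionals on $\mathcal L(Z)$. Let $\Lambda_i$ list all these functionals for the first $i$ evaluations.

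Initially let $A_+=A_-$ be the unilateral shift, let $w$ lie outside its range, and put $H_0=Z$. Let $\eta_i=1/2-2^{-i-1}$. Run the construction in the proof of Theorem 4.1 with two changes.

First, after item 1 of step $i$, use Lemma A.1(ii) to choose a closed infinite dimensional $H_i\subset H_{i-1}\cap E^\perp$ such that

$$(A.4)\qquad \|\Lambda_iM\|\le\|M\|/i\qquad\text{whenever }M=0\text{ on }H_i^\perp .$$

Second, make the replacement in item 3 by Lemma A.2, with $H=H_i$, $\Lambda=\Lambda_i$, $\eta=\eta_{i-1}$ and $\eta'=\eta_i$.

The operators stay in $\mathcal E_2(Z)$. As before, they have strong limits, the limiting $F$ belongs to $\mathfrak Q$, all directional answers are correct for $F$, and $\{x_i\}$ does not tend to a zero of $F$. It remains to check the scalar answers, since the $\Lambda_i$ need not be strongly continuous.

Fix a sign. Let $A^{(i)}$ be its operator after step $i$, and let $A^\infty$ be the limit. Summing the later replacements gives

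$$A^\infty-A^{(i)}=M+\Delta,\qquad \|\Delta\|\le2^{-i-1},\qquad M=0\text{ on }H_i^\perp .$$

Here $\|M\|\le4$, because $A^\infty$ and $A^{(i)}$ have norm at most 3/2. For $j\le i$, the components of $\Lambda_j$ are among those of $\Lambda_i$. So (A.4) yields

$$\|\Lambda_jA^\infty-\Lambda_jA^{(i)}\|\le 4/i+2^{-i-1}\|\Lambda_j\| .$$

By construction, $\Lambda_jA^{(i)}=\Lambda_jA^{(j-1)}$ for all $i\ge j$. Letting $i\to\infty$ gives $\Lambda_jA^\infty=\Lambda_jA^{(j-1)}$. Thus the $j$-th answer is correct for $F$, for every $j$. ∎
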